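# DCM Bandits: A Short Proof and a Correction of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dependent click model (DCM), a user reads down a ranked list and may click several times before leaving. Katariya, Kveton, Szepesvári, and Wen (2016) stated a logarithmic regret bound for their algorithm `dcmKL-UCB` in this model, and derived it by a reduction to cascading bandits. We give a direct proof, which consists of one sorting argument and one harmonic sum. Both proofs need the decision to record an item to be independent of that item's attractiveness. The published update rule lacks this property, and we show that its regret can be linear, so the theorem is false as printed. We prove the stated bound, with all of its constants, for a class of corrected rules, one of which changes a single line of the algorithm. For the unchanged algorithm, we prove the bound with an adjusted divergence when the gaps exceed the bias.

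## 1. Introduction

DCM bandits (Katariya et al., 2016) model online learning to rank from sessions with several clicks. The main result about them, Theorem 2 of that paper, is a gap-dependent bound on the regret of `dcmKL-UCB`. Its proof compares the DCM reward to a linear function, converts this function into $K$ cascade rewards, and applies the analysis of Kveton et al. (2015a) to each. That analysis linearizes the reward once more, counts mistakes for every pair of items, and combines the counts by a peeling lemma.

We avoid cascading bandits altogether. The $s$-th observation of an item is assigned a price proportional to $1/s$. The prices cover the regret, and each is paid at most $1/\alpha$ times on average, where $\alpha$ bounds from below the probability that a displayed item is observed. Adding up the prices gives the bound.

This paper has three results. First, we prove the bound of Katariya et al. for every update rule with the two properties that their argument relies on, coverage and independence (Theorem 1). Second, we show that their own rule violates independence, and extend our proof to it at the cost of a smaller divergence (Theorem 2). Third, we show that some correction is unavoidable, because their rule has linear regret on a problem with two items (Theorem 3). We therefore do not prove the printed statement for the printed algorithm, and no such proof exists.

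Random variables are set in bold, and $[n]=\{1,\dots,n\}$. We write $d(p,q)$ for the Kullback–Leibler divergence between Bernoulli distributions with means $p$ and $q$.

## 2. Background

The DCM (Guo et al., 2009) has $L$ items with attraction probabilities $\bar w(e)$, and $K\le L$ positions with termination probabilities $\bar v(k)$. A list $A=(a_1,\dots,a_K)$ of distinct items is read from the top. On reaching position $k$, the user clicks with probability $\bar w(a_k)$. After a click there, the user leaves satisfied with probability $\bar v(k)$. In all other cases, reading continues. These choices are independent, so the probability of satisfaction is
$$
f(A)=1-\prod_{k=1}^K\bigl(1-\bar v(k)\,\bar w(a_k)\bigr).
$$

As in the theorem under study, we take $\bar w(1)\ge\dots\ge\bar w(L)$ and $\bar v(1)\ge\dots\ge\bar v(K)$. The best list is then $A^*=(1,\dots,K)$.

## 3. DCM Bandits

We recall the learning problem (Section 3.1), separate out the choice of update rule (Section 3.2), and state the algorithm (Section 3.3).

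### 3.1 Setting

At step $t$, the agent displays a list $\mathbf A_t$. The behavior of the user is determined by fresh independent Bernoulli weights $\mathbf w_t(e)$ and $\mathbf v_t(k)$, with means $\bar w(e)$ and $\bar v(k)$. The agent sees the clicks. We denote by $\mathcal H_t$ the history up to and including the choice of $\mathbf A_t$. The regret is
$$
R(n)=\sum_{t=1}^n\mathbb E\bigl[f(A^*)-f(\mathbf A_t)\bigr].
$$

Let $p_{\max}=\bar w(1)$ and $\alpha=(1-p_{\max})^{K-1}$. We assume $p_{\max}<1$, as otherwise the constants of the bound are infinite or undefined.

### 3.2 Update Rules

The agent keeps a *record* of attraction weights for each item $e$, which starts with one independent draw. An *update rule* specifies the event $O_t(e)$ that $\mathbf w_t(e)$ is appended at step $t$. Two properties matter.

- **Coverage.** If $e\in\mathbf A_t$, then $\mathbb P(O_t(e)\mid\mathcal H_t)\ge\alpha$.
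- **Independence.** Given $\mathcal H_t$, the event $O_t(e)$ is independent of $\mathbf w_t(e)$.

The following rules all record the entire list when there is no click.

1. The *first-click rule* records all positions up to and including the first click.
2. The *exit rule* records all examined positions. It uses every click, but requires the agent to see where the user stopped.
3. The *last-click rule* records all positions up to and including the last click. This is the rule in Algorithm 1 of Katariya et al., and it differs from their `Last-Click` baseline.

Each rule records a position whenever no earlier item is attractive, so each has coverage. The first two also have independence, because the weights at earlier positions decide whether a position is recorded.

The last-click rule does not have independence in general. Let $K=2$, and suppose that the user clicks on the first item and reads on. The second item is then recorded if and only if it is attractive. Every recorded value is correct, but ones are kept and zeros are dropped.

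This is where the original proof fails. Its Proposition 1 carries over the analysis of Kveton et al. (2015a) on the grounds that at least as many weights are observed. That establishes coverage, but the concentration bounds in the analysis also need independence.

### 3.3 `dcmKL-UCB` Algorithm

Let $\mathbf T_t(e)$ be the length of the record of item $e$ after step $t$, and let $\hat{\mathbf w}_s(e)$ be the mean of its first $s$ entries. Let $\ell_t=\log t+3\log\log t$ for $t\ge3$. This expression is undefined or negative for $t\le2$, so we set $\ell_1=\ell_2=\ell_3$, and we state our bounds for $n\ge4$. Define
$$
\mathbf u_{s,t}(e)=\max\bigl\{q\in[\hat{\mathbf w}_s(e),1]:\ s\,d(\hat{\mathbf w}_s(e),q)\le\ell_t\bigr\}.
$$
This quantity is nondecreasing in both $t$ and $\hat{\mathbf w}_s(e)$. At step $t$, the algorithm does the following.

1. It computes the index $\mathbf U_t(e)=\mathbf u_{\mathbf T_{t-1}(e),\,t}(e)$ of every item.
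2. It displays the $K$ items with the largest indices, in decreasing order of index.
3. It extends the records according to the update rule.

## 4. Analysis

Section 4.1 proves the main bound. Sections 4.2 and 4.3 concern the last-click rule and are not needed for that proof. All lemmas are proved in Appendix A.

Set $\bar v(k)=0$ for $k>K$, and define
$$
\delta_i=\bar v(i)-\bar v(i+1),\qquad
\Delta_{e,j}=\bar w(j)-\bar w(e),\qquad
D_i(A)=\sum_{k=1}^i\bigl(\bar w(k)-\bar w(a_k)\bigr).
$$
Thus $D_i(A)$ is the attraction missing from the top $i$ positions. Sorting a list by adjacent swaps gives our first lemma.

**Lemma 1.** *Every list $A$ satisfies $0\le f(A^*)-f(A)\le\sum_{i=1}^K\delta_iD_i(A)$.*

If the record of item $e$ stays finite, we continue it with independent Bernoulli draws of mean $\bar w(e)$. Under independence, the resulting sequence is i.i.d. with this mean. Indeed, an entry appended at step $t$ has mean $\bar w(e)$ given $O_t(e)$ and $\mathcal H_t$, and $\mathcal H_t$ determines all earlier entries.

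The second lemma consists of the standard single-item estimates of Garivier and Cappé (2011, Section 6). For $\varepsilon>0$ and $0\le p<q<1$, let $r\in(p,q)$ solve $d(r,q)=d(p,q)/(1+\varepsilon)$. Their constants are
$$
C_2(\varepsilon)=\frac1{1-\exp(-d(r,p))},\qquad
\beta(\varepsilon)=\frac{(1+\varepsilon)\,d(r,p)}{d(p,q)}.
$$

**Lemma 2.** *Let the record of item $e$ be i.i.d. with mean $p$. Let $p<q<1$, $n\ge4$, and $\tau=(1+\varepsilon)\ell_n/d(p,q)$. Then*
$$
\text{(a)}\ \ \sum_{t=1}^n\mathbb P\Bigl(\min_{s\le t}\mathbf u_{s,t}(e)<p\Bigr)\le7\log\log n,
\qquad
\text{(b)}\ \ \sum_{s>\tau}\mathbb P\bigl(\mathbf u_{s,n}(e)\ge q\bigr)\le\frac{C_2(\varepsilon)}{n^{\beta(\varepsilon)}}.
$$

From now on, $C_2(\varepsilon)$ is the largest and $\beta(\varepsilon)$ the smallest of these constants over the pairs $(p,q)=(\bar w(e),\bar w(j))$ with $j\le i<e$ and $\delta_i>0$.

### 4.1 General Upper Bound

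The bound below is that of Theorem 2 in Katariya et al. (2016). When $\bar v$ is constant, it is also that of their Theorem 1. Terms with $\delta_i=0$ are omitted, and a fraction with $\Delta_{e,i}=0$ is read as $+\infty$.

**Theorem 1.** *Let the update rule have coverage and independence. Then for all $\varepsilon>0$ and $n\ge4$,*
$$
R(n)\le(1+\varepsilon)\sum_{i=1}^K\frac{\delta_i}{\alpha}\sum_{e=i+1}^L
\frac{\Delta_{e,i}\bigl(1+\log(1/\Delta_{e,i})\bigr)}{d(\bar w(e),\bar w(i))}\,(\log n+3\log\log n)+C,
\tag{1}
$$
*where*
$$
C=\sum_{i=1}^K\frac{\delta_i}{\alpha}\Bigl(iL\frac{C_2(\varepsilon)}{n^{\beta(\varepsilon)}}+7i\log\log n\Bigr).
$$

*Proof.* Fix $i$ with $\delta_i>0$. We may assume that $\Delta_{e,i}>0$ for all $e>i$. For $j\le i<e$, let
$$
\tau_{e,j}=\frac{(1+\varepsilon)\ell_n}{d(\bar w(e),\bar w(j))},\qquad b_e=\Delta_{e,i}\,\tau_{e,i}.
$$
The function $d(\bar w(e),\cdot)$ is convex and vanishes at $\bar w(e)$. Hence $d(\bar w(e),q)/(q-\bar w(e))$ is nondecreasing for $q>\bar w(e)$, and so
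$$
\Delta_{e,j}\,\tau_{e,j}\le b_e,\qquad \tau_{e,j}\le\tau_{e,i}.
\tag{2}
$$
Define the *price* of item $e$ after $s$ observations as
$$
\boldsymbol\pi_e(s)=\min\Bigl\{\Delta_{e,1},\frac{b_e}{s}\Bigr\}\,\mathbb 1\{s\le\tau_{e,i}\}
+\sum_{j\le i}\mathbb 1\bigl\{s>\tau_{e,j},\ \mathbf u_{s,n}(e)\ge\bar w(j)\bigr\}.
$$

*The prices cover the loss.* The items $e>i$ in the top $i$ positions of $\mathbf A_t$ are as many as the items $j\le i$ missing from those positions. Pair them arbitrarily. Then $D_i(\mathbf A_t)$ is the sum of $\Delta_{e,j}$ over the pairs.

Take a pair $(e,j)$ with $\mathbf U_t(j)\ge\bar w(j)$, and let $s=\mathbf T_{t-1}(e)$. Since $e$ is ranked above $j$,
$$
\mathbf u_{s,n}(e)\ge\mathbf U_t(e)\ge\mathbf U_t(j)\ge\bar w(j).
$$
It follows that $\Delta_{e,j}\le\boldsymbol\pi_e(s)$. If $s\le\tau_{e,j}$, the first term of the price suffices by (2). Otherwise, the second term is at least one. Every other pair contributes at most one, and therefore
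$$
D_i(\mathbf A_t)\le\sum_{j\le i}\mathbb 1\{\mathbf U_t(j)<\bar w(j)\}
+\sum_{e>i}\mathbb 1\{e\in\mathbf A_t\}\,\boldsymbol\pi_e(\mathbf T_{t-1}(e)).
\tag{3}
$$

*Each price is paid at most $1/\alpha$ times on average.* The history $\mathcal H_t$ determines $\boldsymbol\pi_e(\mathbf T_{t-1}(e))$, and the record grows whenever $O_t(e)$ occurs. By coverage,
$$
\alpha\,\mathbb E\sum_{t=1}^n\mathbb 1\{e\in\mathbf A_t\}\,\boldsymbol\pi_e(\mathbf T_{t-1}(e))
\le\mathbb E\sum_{t=1}^n\mathbb 1\{O_t(e)\}\,\boldsymbol\pi_e(\mathbf T_{t-1}(e))
\le\mathbb E\sum_{s\ge1}\boldsymbol\pi_e(s).
\tag{4}
$$

*The prices form a harmonic sum.* The first term of the price is nonincreasing in $s$, so its sum over $s\ge1$ is at most
$$
\int_0^{\tau_{e,i}}\min\Bigl\{\Delta_{e,1},\frac{b_e}{s}\Bigr\}\,\mathrm ds
=b_e\Bigl(1+\log\frac{\Delta_{e,1}}{\Delta_{e,i}}\Bigr).
$$
The expected sum of the second term is at most $iC_2(\varepsilon)/n^{\beta(\varepsilon)}$ by Lemma 2(b).

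Now sum (3) over $t$ and use (4). Lemma 2(a) bounds the first sum in (3), because $1\le\mathbf T_{t-1}(j)\le t$. We obtain
$$
\mathbb E\sum_{t=1}^nD_i(\mathbf A_t)\le7i\log\log n
+\frac1\alpha\sum_{e>i}\Bigl[b_e\Bigl(1+\log\frac{\Delta_{e,1}}{\Delta_{e,i}}\Bigr)+i\frac{C_2(\varepsilon)}{n^{\beta(\varepsilon)}}\Bigr].
\tag{5}
$$
Multiply by $\delta_i$, sum over $i$, and apply Lemma 1. Since $\Delta_{e,1}\le1$ and $\alpha\le1$, this gives (1). ∎

### 4.2 Upper Bound for the Last-Click Rule

The last-click rule inflates the odds of attraction by a bounded factor. Let
$$
\rho=\prod_{k=1}^{K-1}\frac{1-p_{\max}}{1-\bar v(k)\,p_{\max}},\qquad
w^+(e)=\frac{\bar w(e)}{\bar w(e)+\rho\,(1-\bar w(e))}.
$$

**Lemma 3.** *Under the last-click rule, the record of item $e$ can be coupled to lie, entry by entry, between two i.i.d. Bernoulli sequences with means $\bar w(e)$ and $w^+(e)$.*

This yields a guarantee for the algorithm as published.

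**Theorem 2.** *Suppose that $w^+(e)<\bar w(i)$ whenever $e>i$ and $\delta_i>0$. Then (1) holds for the last-click rule, with $d(w^+(e),\bar w(i))$ in the denominators, and with $C_2(\varepsilon)$ and $\beta(\varepsilon)$ taken over the pairs $(w^+(e),\bar w(j))$.*

*Proof.* The index is nondecreasing in the entries of the record. So by Lemma 3, the conclusion of Lemma 2(a) holds with $p=\bar w(e)$, and that of Lemma 2(b) holds with $p=w^+(e)$.

Redefine $\tau_{e,j}=(1+\varepsilon)\ell_n/d(w^+(e),\bar w(j))$. The function that equals $d(w^+(e),q)$ for $q\ge w^+(e)$, and zero for smaller $q$, is convex and vanishes at $\bar w(e)$. Hence (2) still holds. Apart from (2) and Lemma 2, the proof of Theorem 1 uses only coverage and Lemma 1, so it applies unchanged. ∎

### 4.3 Lower Bound for the Last-Click Rule

When the bias exceeds a gap, the algorithm may never settle on the correct order.

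**Theorem 3.** *Let $K=L=2$, $\bar w=(3/4,\,2/3)$, and $\bar v=(1/2,\,1/4)$. Under the last-click rule,*
$$
\liminf_{n\to\infty}\frac{R(n)}n\ge\frac1{4800}.
$$

*Proof.* Let $\mathbf M_t$ be the number of steps up to $t$ that display $(2,1)$. Each such step costs $(\frac12-\frac14)(\frac34-\frac23)=\frac1{48}$, so $R(n)=\mathbb E[\mathbf M_n]/48$.

Consider a reference run that always displays $(1,2)$ to the same users. In that run, item 2 receives a one when it is clicked, and a zero only when neither item is clicked. Each step therefore appends entries with the following probabilities.

| | one | zero |
|---|---|---|
| item 1 | $\frac34$ | $\frac14$ |
| item 2 | $(1-\frac38)\cdot\frac23=\frac5{12}$ | $\frac14\cdot\frac13=\frac1{12}$ |

After $t$ steps, each of these four counts differs between the two runs by at most $\mathbf M_t$. Apply the strong law of large numbers to the reference run. Almost surely, along the times $t$ with $\mathbf M_t\le t/100$, both actual records have length at least $0.48t-o(t)$, and
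$$
\hat{\mathbf w}_{\mathbf T_t(1)}(1)\le0.76+o(1),\qquad
\hat{\mathbf w}_{\mathbf T_t(2)}(2)\ge\frac{5/12-0.01}{1/2}-o(1)\ge0.81-o(1).
$$
By Pinsker's inequality $d(p,q)\ge2(p-q)^2$, the index $\mathbf U_{t+1}(1)$ exceeds the mean of its record by at most $\sqrt{\ell_{t+1}/(2\mathbf T_t(1))}=o(1)$. So at every sufficiently large such $t$, we have $\mathbf U_{t+1}(1)<\mathbf U_{t+1}(2)$, and hence $\mathbf M_{t+1}=\mathbf M_t+1$.

Thus, from some time on, $\mathbf M_t-t/100$ increases whenever it is nonpositive. It never falls by more than $1/100$ in one step, so it is bounded below. Therefore $\liminf\mathbf M_n/n\ge1/100$ almost surely, and Fatou's lemma gives the claim. ∎

This problem meets all assumptions of Katariya et al. (2016), and the right-hand side of (1) is $O(\log n)$ on it. It refutes their Theorem 2 as printed, as well as their Proposition 1 for $i=1$. It is consistent with our Theorem 2, because here $w^+(2)=5/6>\bar w(1)$.

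### 4.4 Discussion

Both the original proof and ours rest on the single-item estimates in Lemma 2. Beyond these, the original proof uses three inequalities for the function $1-\prod_k(1-x_k)$ and a summation by parts. It then imports from Kveton et al. (2015a) an identity for differences of products, a regret decomposition, a pairwise counting argument, and a peeling lemma. We replace all of this by Lemma 1 and inequalities (2)–(5). The factor $1/\alpha$, which originally came from comparing reward functions, is now a bound on the mean waiting time for an observation.

Inequality (5) is also slightly stronger than required. It has $\log(\Delta_{e,1}/\Delta_{e,i})$ in place of $\log(1/\Delta_{e,i})$. This logarithm vanishes when the $K$ best items are equally attractive, as in the lower-bound problems of Katariya et al.

## 5. Related Work

The closest works are Katariya et al. (2016) and Kveton et al. (2015a). The weights $\delta_i$ come from the former, and so does the swap identity behind our Lemma 1, which appears in the proof of their Lemma 3. Our change is to sort all $L$ items by adjacent swaps, so that this identity does the entire linearization. Pairing displayed items with missing ones comes from the latter, which builds on Kveton et al. (2014). Our harmonic sum is the estimate behind their peeling lemma, applied to one observation at a time.

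Charging regret to the values of an observation counter is a known technique for combinatorial semi-bandits (Chen et al., 2016; Wang and Chen, 2017). So is dividing by a lower bound on the observation probability (Chen et al., 2016; Kveton et al., 2015b).

Cutting a session at its last click is a familiar approximation in fitting click models (Guo et al., 2009; Chuklin et al., 2015). Cao et al. (2020) and Yasuda et al. (2026) study related bandit problems in which the last examined position is observed, as in our exit rule. Yasuda et al. also test a last-click heuristic in their model and report higher regret for it. We know of no other proof of (1), and of no earlier counterexample to the printed theorem.

## 6. Conclusions

The regret bound for DCM bandits follows from sorting the list and pricing the observations, without a reduction to another bandit problem. It holds in full with click feedback alone once the last click is replaced by the first in the update. It also holds with all clicks in use when exits are observed. For the published update it is false in general, and holds in an adjusted form when the gaps exceed the bias.

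We leave two questions unresolved. Our counterexample has unequal termination probabilities, so it does not decide whether the last-click rule satisfies (1) when they are equal. We also do not know how much (1) can be improved by correctly using the later clicks when exits are hidden.

## A. Proofs

**Proof of Lemma 1.** Append the undisplayed items to $A$. This does not change $f$, because $\bar v(k)=0$ for $k>K$. Sort the resulting permutation into $(1,\dots,L)$ by swapping adjacent items that are out of order.

Suppose that a swap acts on positions $i$ and $i+1$, which hold attraction probabilities $x\le y$. It lowers $D_i$ by $y-x$ and leaves every other $D_k$ unchanged. Moreover,
$$
(1-\bar v(i)x)(1-\bar v(i+1)y)-(1-\bar v(i)y)(1-\bar v(i+1)x)=\delta_i(y-x),
$$
and the remaining factors in $f$ lie in $[0,1]$. So the swap raises $f$ by an amount between $0$ and the decrease in $\sum_k\delta_kD_k$. At the end, $f$ equals $f(A^*)$ and every $D_k$ is zero. Summing over the swaps proves the lemma. ∎

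**Proof of Lemma 2.** The argument is that of Garivier and Cappé (2011), and we include it to make the constants checkable. We drop $e$ from the notation. Both sums vanish when $p=0$, so let $p>0$.

(a) Fix $t$ and write $\ell=\ell_t>1$. We first show that for all real $1\le a\le b$,
$$
\mathbb P\bigl(\exists s\in[a,b]:\ \mathbf u_{s,t}<p\bigr)\le\exp(-\ell a/b).
\tag{6}
$$
On this event, some $s\in[a,b]$ has $\hat{\mathbf w}_s<p$ and $d(\hat{\mathbf w}_s,p)>\ell/b$. So either the event is empty, or there is $z\in(0,p)$ with $d(z,p)=\ell/b$, and then $\hat{\mathbf w}_s\le z$.

The likelihood ratio of mean $z$ against mean $p$ on the first $s$ entries is a nonnegative martingale with expectation one. When $\hat{\mathbf w}_s\le z$ and $s\ge a$, it is at least $\exp(s\,d(z,p))\ge\exp(\ell a/b)$. Doob's maximal inequality gives (6).

For $t\le4$, apply (6) with $a=b=s$ to each $s\le t$. These four steps contribute at most
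$$
\sum_{t=1}^4t\exp(-\ell_t)=\frac2{\log^33}+\frac1{\log^34}<1.9<7\log\log4.
$$

For $t\ge5$, cover $[1,t]$ by intervals with $b/a=\ell/(\ell-1)$. Since $\log(b/a)\ge1/\ell$, at most $\lceil\ell\log t\rceil$ intervals are needed. With $x=\log t$, step $t$ contributes at most
$$
(\ell x+1)\exp(1-\ell)=\frac{\exp(1)}{tx}\Bigl(1+\frac{3\log x}x+\frac1{x^2}\Bigr)\le\frac7{t\log t},
$$
where we used $(\log x)/x\le\exp(-1)$ and $x\ge\log5$. Finally, $\sum_{t=5}^n1/(t\log t)\le\log\log n-\log\log4$.

(b) Let $s>\tau$ and $\mathbf u_{s,n}\ge q$. Then either $\hat{\mathbf w}_s\ge q$, or $d(\hat{\mathbf w}_s,q)\le\ell_n/s<d(r,q)$. In both cases $\hat{\mathbf w}_s>r$. By Chernoff's bound, this has probability at most $\exp(-s\,d(r,p))$. The sum over $s>\tau$ is therefore at most
$$
\frac{\exp(-\tau\,d(r,p))}{1-\exp(-d(r,p))}=C_2(\varepsilon)\exp(-\beta(\varepsilon)\ell_n)\le\frac{C_2(\varepsilon)}{n^{\beta(\varepsilon)}}.\qquad∎
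$$

**Proof of Lemma 3.** Condition on $\mathcal H_t$, and let $e$ be at position $k$ of $\mathbf A_t=(a_1,\dots,a_K)$. Let
$$
x=\prod_{m<k}\bigl(1-\bar v(m)\bar w(a_m)\bigr),\qquad y=\prod_{m<k}\bigl(1-\bar w(a_m)\bigr).
$$
These are the probabilities that position $k$ is examined and that no click precedes it. Both events are independent of $\mathbf w_t(e)$. The ratio $(1-w)/(1-vw)$ is at most one and nonincreasing in $w$, so $y\ge\rho x$.

If $\mathbf w_t(e)=1$, the item is recorded exactly when it is examined, which has probability $x$. If $\mathbf w_t(e)=0$, it is recorded whenever no click precedes it, and only if it is examined. This has probability between $\rho x$ and $x$. By Bayes' rule,
$$
\bar w(e)\le\mathbb P\bigl(\mathbf w_t(e)=1\mid\mathcal H_t,\,O_t(e)\bigr)\le w^+(e).
$$

The history $\mathcal H_t$ determines the earlier entries of the record, and the initial entry and any continuation entries have mean $\bar w(e)$. So, given its predecessors, the $s$-th entry equals one with some probability $\mathbf p_s\in[\bar w(e),w^+(e)]$. A sequence with this law can be generated as $\mathbb 1\{\boldsymbol\xi_s\le\mathbf p_s\}$ from independent uniform variables $\boldsymbol\xi_s$ on $[0,1]$. It lies between $\mathbb 1\{\boldsymbol\xi_s\le\bar w(e)\}$ and $\mathbb 1\{\boldsymbol\xi_s\le w^+(e)\}$. ∎
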